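# An exact estimator for recombination rates and hidden frequencies from one continuously observed haplotype

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recombination acts on associations between loci, so estimators for its rate are built from the joint frequencies of several haplotypes. Griffiths and Jenkins showed that if every frequency in a two-locus Wright–Fisher diffusion is observed continuously, then the rate can sometimes be found without error. Here we ask what remains possible when only one haplotype is observed. We show that no exact inference about recombination can be made while that haplotype is present. An arbitrarily short time after it is first lost, however, its trajectory determines the number of loci and the rate of every pattern of crossovers, up to a relabelling of the loci. It also determines the frequencies of the unobserved haplotypes at each moment of absence, after pooling those that produce the observed one in the same way. The estimator uses no knowledge of mutation, selection, or the initial state. Its construction rests on a classification of the spaces of polynomials that are closed under Wright–Fisher covariation.

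## 1 Introduction

A continuously observed path of the Wright–Fisher diffusion is an idealised form of time-series data, and it shows what such data can reveal in principle. Selection can be estimated from a path of finite length only with error (Watterson, 1979; Sant et al., 2022). Griffiths and Jenkins (2023) found that recombination is different. Its observed information can explode when a haplotype frequency reaches zero, and their maximum likelihood estimator is then exact. They prove this for two loci, with known mutation rates and with all haplotype frequencies observed.

Since the explosion is caused by one haplotype, it is natural to ask whether the others need to be observed at all. Suppose that an assay reports only the frequency $Y=X_{11}$ in a two-locus model without mutation. Then

$$dY=\rho\,(X_{1\cdot}X_{\cdot1}-Y)\,dt+\sqrt{Y(1-Y)}\,dW,$$

where the allele frequencies $X_{1\cdot}$ and $X_{\cdot1}$ are hidden. The quadratic variation of $Y$ says nothing about them. At the boundary one can hope to learn the drift $\rho X_{1\cdot}X_{\cdot1}$, but this confounds $\rho$ with two unknown frequencies. With $\ell$ diallelic loci there are $2^\ell-1$ hidden frequencies and up to $2^{\ell-1}-1$ recombination rates.

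We will see that one trajectory is nevertheless enough. After its first loss the haplotype vanishes again on a fractal set of times. Its drift can be read off on this set, as can the volatility of that drift, the volatility of the volatility, and so on. Our main results, Theorem 3 and Corollary 1, reconstruct the recombination rates and the hidden state from these numbers. For example, take ten diallelic loci with recurrent mutation and with every crossover pattern possible. Up to relabelling the loci, one haplotype determines all 511 rates, and it determines the other 1023 frequencies whenever it is absent.

Three earlier ideas are used. First, the drift at a square-root boundary can be learned exactly; see Overbeck (1998) for branching diffusions and Jenkins (2024) for Wright–Fisher mutation rates. There the boundary drift is a constant, so it yields one number. Second, quadratic variations can expose a hidden state, as in filtering with signal-dependent noise (Crisan et al., 2009). Third, square roots of frequencies turn genetic drift into motion on a sphere (Antonelli and Strobeck, 1977), where suitable algebras of polynomials have equidistant level sets (Mendes and Radeschi, 2020). We borrow from that geometry the device of transporting normal vectors along a level set. To our knowledge, exact inference for recombination from a partially observed path has not been studied.

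Section 2 finds statistics that can be computed from the path of one type in a general Wright–Fisher diffusion. Section 3 inverts them. Section 4 specialises to recombination, and Section 5 discusses limitations.

## 2 Information in the path of one type

### 2.1 Wright–Fisher diffusion

Let $X$ be a diffusion of frequencies on a finite set of types $\{0\}\cup H$, with generator

$$\mathcal L=\frac12\sum_{i,j}x_i(\delta_{ij}-x_j)\partial_i\partial_j+\sum_i\mu_i(x)\partial_i .$$

We assume that $\mu$ is Lipschitz, that $\sum_i\mu_i=0$, and that $\mu_i(x)\ge0$ when $x_i=0$. Then $X$ is a Feller process (Ethier and Kurtz, 1986, Theorem 8.2.8). We observe $Y=X_0$ on $[0,T]$, assume throughout that $Y(0)>0$, and write $\tau=\inf\{t:Y(t)=0\}$.

Identify the face $\{x_0=0\}$ with the simplex $\Delta_H\subset\mathbb R^H$, and put $s(z)=\sum_{h\in H}z_h$. We use two assumptions.

**(A1)** On $\Delta_H$ the drift $\mu_0$ equals

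$$b(z)=\frac12\sum_{h,k\in H}R_{hk}z_hz_k+s(z)\sum_{h\in H}m_hz_h, \tag{1}$$

where $R$ is symmetric and non-negative, with zero diagonal.

**(A2)** At each point of $\Delta_H$ where some type in $H$ is absent, at least one absent type in $H$ has positive drift.

In applications, $R_{hk}$ is the rate at which $h$ and $k$ recombine to give type 0, and $m_h$ is the rate at which $h$ mutates to it. Assumption (A1) is always in force, while (A2) is invoked where needed.

When $Y<1$, let $Z=(X_h/(1-Y))_{h\in H}$. For polynomials $f,g$ on $\mathbb R^H$ define

$$[f,g]=\sum_hz_h\,\partial_hf\,\partial_hg,\qquad \Gamma(f,g)=[f,g]-\Big(\sum_hz_h\partial_hf\Big)\Big(\sum_hz_h\partial_hg\Big).$$

We call $[f,g]$ the *bracket*. By Itô's formula, while $Y\le1/2$ the process $f(Z)$ has bounded drift and

$$d\langle f(Z)\rangle=\frac{\Gamma(f,f)(Z)}{1-Y}\,dt,\qquad d\langle f(Z),Y\rangle=0. \tag{2}$$

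### 2.2 Before the first loss

Let $\nu$ be the value of $-\mu_0$ at the vertex $x_0=1$. In the models of Section 4 this is the total mutation rate away from the observed haplotype, and it does not involve recombination.

**Proposition 1.** *For two models with the same $\nu$ and the same $Y(0)$, the laws of $\{Y(t):t\le T\}$ are equivalent on $\{\tau>T\}$.*

*Proof.* On a possibly enlarged space, $dY=\mu_0(X)\,dt+\sqrt{Y(1-Y)}\,dW$. The Lipschitz property gives $|\mu_0(x)+\nu x_0|\le c(1-x_0)$. Hence $(\mu_0(X)+\nu Y)/\sqrt{Y(1-Y)}$, defined as zero when $Y=1$, is bounded until $Y$ reaches $\varepsilon>0$. By Girsanov's theorem there is an equivalent measure under which, up to that time,

$$dY=-\nu Y\,dt+\sqrt{Y(1-Y)}\,d\widetilde W.$$

This equation has a unique law. The two models therefore have the same null sets within $\{\min_{t\le T}Y(t)>\varepsilon\}$. Let $\varepsilon\downarrow0$. ∎

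So an estimator that is almost surely correct on $\{\tau>T\}$ for one recombination rate is almost surely wrong there for every other. This is true even if hidden haplotypes have been lost in the meantime.

### 2.3 Behaviour at the boundary

For a set of types $F$, write $X_F=\sum_{i\in F}X_i$ and $\mu_F=\sum_{i\in F}\mu_i$. The function $u(y)=(\arcsin\sqrt y)^2$ is smooth on $[0,1)$, with $u'(0)=1$ and $y(1-y)u'(y)^2=u(y)$. Thus, while $X_F<1$, the process $U=u(X_F)$ satisfies

$$dU=\alpha_F(X)\,dt+\sqrt U\,dW,$$

where $\alpha_F$ is continuous and equals $\mu_F$ on $\{x_F=0\}$.

Let $U^a$ solve the same equation with constant drift $a\ge0$ and the same initial value. By the comparison theorem (Ikeda and Watanabe, 1977, Theorem 1.1), $U\le U^a$ until $\alpha_F(X)\ge a$, and $U\ge U^a$ until $\alpha_F(X)\le a$.

The process $4U^a$ is a squared Bessel process of dimension $4a$. We use the following standard facts for $U^a(0)=0$ (Revuz and Yor, 1999, Ch. XI; Bertoin, 1999).

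* We have $\mathbb E\,U^a(t)=at$. For $\lambda>1$ the law of $U^a$ is invariant and ergodic under $U^a(\cdot)\mapsto\lambda U^a(\cdot/\lambda)$, this map being a factor of Brownian scaling.
* For $0<a<1/2$, the zero set is the closed range of a stable subordinator of index $1-2a$. It has Hausdorff dimension $1-2a$ in every interval $[0,\varepsilon]$.

We first check that $Y$ only meets the boundary where the second fact applies.

**Lemma 1.** *Almost surely, $b(Z(t))<1/2$ whenever $Y(t)=0$.*

*Proof.* While $Y\le1/2$, put $\xi=(1/2-b(Z))^+$ and $G=Y+\kappa\xi^2$, with $0<\kappa\le1$. Itô's formula applies because $x\mapsto(x^+)^2$ has a Lipschitz derivative. By (2), for $\kappa$ small enough, $d\langle G\rangle\le G\,dt$.

For some constant $c_1$ we have $\mu_0(X)\ge1/2-\xi-c_1Y$, and the drift of $\xi^2$ is at least $-c_1\xi$. So the drift of $G$ is at least $1/2-c\sqrt G$ for some constant $c$. The function $\phi(x)=\log x+8c\sqrt x$ is increasing and concave. While $G>0$, the drift of $\phi(G)$ is therefore at least

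$$\phi'(G)\Big(\frac12-c\sqrt G\Big)+\frac12G\phi''(G)=-4c^2.$$

Start at a rational time at which $G>0$ and $Y<1/2$, and stop when $Y=1/2$. Since $\phi(G)$ is bounded above, optional stopping shows that the conditional probability of reaching $G=\varepsilon$ within a given time is $O(1/|\log\varepsilon|)$. A first zero of $G$ would occur within one of these countably many time intervals, so almost surely there is none. ∎

### 2.4 After the first loss

Let $\mathcal Z=\{t<T:Y(t)=0\}$. Let $\mathcal Z_0$ consist of those stopping times $\inf\{t\ge q:Y(t)=0\}$, with $q$ rational, that are less than $T$. It is a countable dense subset of $\mathcal Z$.

**Theorem 1.** *Let $f$ be a polynomial. Almost surely, every $t\in\mathcal Z_0$ is a limit from the right of points of $\mathcal Z_0$, and*

$$b(Z(t))=\lim_{n\to\infty}\frac1n\sum_{k\le n,\ t+2^{-k}\le T}2^k\,Y(t+2^{-k}), \tag{3}$$

$$\Gamma(f,f)(Z(t))=\limsup_{\delta\downarrow0,\ t+\delta\in\mathcal Z_0}\frac{\big(f(Z(t+\delta))-f(Z(t))\big)^2}{2\delta\log\log(1/\delta)}. \tag{4}$$

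*Proof.* By the strong Markov property and Lemma 1, we may take $t=0$ and start $X$ at $z\in\Delta_H$ with $b(z)<1/2$. By continuity we may replace $\mathcal Z_0$ with $\mathcal Z$ in (4).

The ergodic theorem gives $n^{-1}\sum_{k=1}^n2^kU^a(2^{-k})\to a$. Compare $u(Y)$ with $U^a$ for $a$ slightly above $b(z)$, and also for $a$ slightly below it if $b(z)>0$. Since $u(y)\sim y$, this proves (3).

Put $\gamma=\Gamma(f,f)(z)$, and let $M$ be the martingale part of $f(Z)$, stopped when $Y=1/2$. Paths of $X$ are locally $1/3$-Hölder, so $\langle M\rangle_\delta=\gamma\delta+O(\delta^{4/3})$. By (2), $M$ is orthogonal to the Brownian motion $W$ driving $Y$. Knight's theorem (Revuz and Yor, 1999, Ch. V.1) then represents $M$ as a Brownian motion independent of $W$, run with the clock $\langle M\rangle$. Brownian paths are locally $2/5$-Hölder, and $(4/3)(2/5)>1/2$. Hence, almost surely,

$$f(Z(\delta))-f(z)=\sqrt\gamma\,B(\delta)+o(\sqrt\delta)$$

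for a Brownian motion $B$ independent of $W$. The law of the iterated logarithm bounds the limsup in (4) above by $\gamma$.

For the lower bound, fix $a\in(b(z),1/2)$ and $\lambda>4$. All sufficiently early zeros of $U^a$ are zeros of $Y$. By ergodicity, the set $K$ of integers $k\ge1$ for which $U^a$ vanishes in $[\lambda^{-k},2\lambda^{-k}]$ has positive density. This proves the first assertion of the theorem, and it gives $\sum_{k\in K}1/k=\infty$.

For $k\in K$ let $\delta_k$ be the first zero in that interval. Given $W$, the increments $B(\delta_k)-B(2\lambda^{-k-1})$ are independent centred Gaussians with variances $v_k\ge(1-2/\lambda)\delta_k$. For $0<c<1$ and large $k$, the $k$th exceeds $c\sqrt{2v_k\log k}$ with probability at least $1/k$, so this happens infinitely often. Also $\log k\sim\log\log(1/\delta_k)$. Bounding $B(2\lambda^{-k-1})$ by the law of the iterated logarithm gives

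$$\limsup_{k\in K}\frac{B(\delta_k)}{\sqrt{2\delta_k\log\log(1/\delta_k)}}\ge\sqrt{1-2/\lambda}-\sqrt{2/\lambda}.$$

Let $\lambda\to\infty$. ∎

Formula (4) can be iterated, since both its input and its output are functions on $\mathcal Z_0$. We will also need the hidden state on $\mathcal Z_0$ to be in general position.

**Lemma 2.** *Assume (A2), and let $p$ be a polynomial that is not identically zero on $\Delta_H$. Almost surely, $\{t\in\mathcal Z_0:p(Z(t))\ne0\}$ is dense in $\mathcal Z$.*

*Proof.* First start $X$ at $z\in\Delta_H$ with $b(z)<1/2$, $z_h=0$ and $\mu_h(z)>0$. Choose

$$b(z)<a<a'<\min\{b(z)+\mu_h(z),\,1/2\}.$$

By comparison, in all short initial intervals the zeros of $Y$ have dimension at least $1-2a$, while those of $Y+X_h$ have dimension at most $1-2a'$. So there are arbitrarily early zeros of $Y$ at which $X_h>0$. The strong Markov property transfers this conclusion to each time in $\mathcal Z_0$.

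Now let $I$ be an open interval meeting $\mathcal Z_0$. Choose $t\in I\cap\mathcal Z_0$ at which the number of types present is greatest. If a type in $H$ were absent, then (A2), the previous paragraph and continuity would give a time in $I\cap\mathcal Z_0$ with more types present. We can therefore shrink $I$ around $t$ so that $X_h>0$ on $I$ for all $h\in H$.

Suppose $p(Z)$ vanishes on $I\cap\mathcal Z_0$. By (4), so does

$$\Gamma(p,p)(Z)=\frac12\sum_{h,k}Z_hZ_k\big(\partial_hp(Z)-\partial_kp(Z)\big)^2,$$

and hence so does each $(\partial_h-\partial_k)p(Z)$. Repeating the argument, all derivatives of $p$ along $\Delta_H$ vanish at $Z(t)$. Then $p$ is zero on $\Delta_H$, a contradiction. ∎

## 3 Theory for an exact estimator

### 3.1 Iterated brackets

List all formal iterated brackets of the symbols $s$ and $b$, including the symbols themselves, as $f_1,f_2,\dots$. The list is the same for every model. Each entry is a homogeneous polynomial of known degree, because $\deg[f,g]=\deg f+\deg g-1$. For homogeneous $f$ and $g$, Euler's identity gives

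$$[f,g]=\tfrac14\big(\Gamma(f+g,f+g)-\Gamma(f-g,f-g)\big)+(\deg f)(\deg g)fg. \tag{5}$$

By (3), (4) and (5), *every $f_j(Z(t))$ with $t\in\mathcal Z_0$ can be computed from the observed path.* The remaining problem is to invert these statistics without knowing even the size of $H$.

Call a linear space $\mathcal A$ of polynomials on $\mathbb R^H$ *closed* if it is spanned by homogeneous polynomials of positive degree, contains $s$, and contains the bracket of any two of its elements. The span of the $f_j$ is an example. Pass to square-root coordinates by writing $\hat f(y)=f((y_h^2)_{h\in H})$, so that

$$\nabla\hat f\cdot\nabla\hat g=4\widehat{[f,g]},\qquad \nabla\hat s(y)=2y. \tag{6}$$

Let $N_y=\{\nabla\hat f(y):f\in\mathcal A\}$, a vector space containing $y$. The *rank* $r$ of $\mathcal A$ is the largest value of $\dim N_y$, and $y$ is *regular* if $\dim N_y=r$.

The next lemma says that the values of the polynomials $\hat f$ at the single point $y$ determine their values on all of $N_y$.

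**Lemma 3.** *If $\mathcal A$ is closed and $f,g\in\mathcal A$, then $\hat f(\nabla\hat g(y))=\hat p(y)$ for some $p\in\mathcal A$. For homogeneous $f$, the polynomial $p$ is formed from $f$ and $g$ by brackets and linear combinations, following a rule that depends only on $\deg f$.*

*Proof.* Let $T_k(g_1,\dots,g_k)=D^k\hat f(\nabla\hat g_1,\dots,\nabla\hat g_k)$, where $D^k$ is the $k$th derivative. By (6), $T_1(g)=4\widehat{[f,g]}$ and $D^2\hat g\,\nabla\hat g=2\nabla\widehat{[g,g]}$. The product rule therefore gives

$$T_{k+1}(g,\dots,g)=\nabla\hat g\cdot\nabla T_k(g,\dots,g)-2k\,T_k(g,\dots,g,[g,g]).$$

Each $T_k$ is symmetric and multilinear. By induction and polarisation, all its values have the stated form. If $\hat f$ is homogeneous of degree $k$, then $T_k(g,\dots,g)=k!\,\hat f(\nabla\hat g)$. ∎

### 3.2 What the brackets can distinguish

A closed space cannot distinguish between types if its elements depend only on their total frequency. We now show that nothing else can reduce its rank.

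**Theorem 2.** *Let $\mathcal A$ be a closed space of rank $r$. There is a partition of $H$ into $r$ blocks such that every element of $\mathcal A$ is a polynomial in the block sums.*

*Proof.* **Step 1: a coordinate subspace of dimension $r$ contains a regular point.** Choose a minimal $F\subset H$ such that the coordinate subspace $\mathbb R^F$ contains a regular point $y^*$. Each $\hat f$ is even in every variable. We may therefore take $y^*_h>0$ for $h\in F$, and we have $N_y\subset\mathbb R^F$ for $y\in\mathbb R^F$. Put

$$L=\{y\in\mathbb R^F:\hat f(y)=\hat f(y^*)\text{ for all }f\in\mathcal A\}.$$

By (6) the Gram matrix of the gradients is constant on $L$, so all points of $L$ are regular. By minimality, none has a zero coordinate in $F$. The constant rank theorem shows that $L$ is a submanifold of $\mathbb R^F$ with normal spaces $N_y$. It is compact because $\hat s(y)=|y|^2$. Let $L^+$ be the component containing $y^*$.

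Fix $h\in F$, and let $y$ minimise the $h$th coordinate on $L^+$, with value $c>0$. Then the unit vector $e_h$ lies in $N_y$. So the mirror image $y-2ce_h$, which belongs to $L$, equals $\nabla\hat g(y)$ for some $g\in\mathcal A$.

By Lemma 3, $\nabla\hat g$ maps $L^+$ into $L$. By connectedness it maps $L^+$ into its mirror image, on which the $h$th coordinate is at most $-c$. On the other hand, (6) shows that

$$|\nabla\hat g(y')-y'|=|\nabla(\hat g-\hat s/2)(y')|$$

is constant for $y'\in L^+$, and so equals $2c$. Hence $y'_h\le c$ throughout $L^+$. Every coordinate is thus constant on $L^+$, which is a single point. It follows that $|F|=r$.

**Step 2: a local projection onto $\mathbb R^F$.** Return to the variables $z$. Write $z=(z_F,w)$, where $w$ lists the coordinates outside $F$, and let $z^*=((y^*_h)^2)_h$. The differentials of elements of $\mathcal A$ have rank at most $r$ on the open positive orthant. Since minors are polynomials, the same holds everywhere.

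Choose $g=(g_1,\dots,g_r)$ from $\mathcal A$ with $\partial g/\partial z_F$ invertible at $z^*$. Near $z^*$, every element of $\mathcal A$ is a function of $g$. Define an analytic map $\psi$ near $z^*$, with values in $\mathbb R^F$, by $g(\psi(z),0)=g(z)$. Then

$$f(z)=f(\psi(z),0)\quad(f\in\mathcal A),\qquad \psi(z_F,0)=z_F. \tag{7}$$

Implicit differentiation shows that the Taylor coefficients of $\psi$ in $w$, at $w=0$, are rational functions of $z_F$. Apply (7) to $[g_i,g_j]$ and compare with the chain rule:

$$\sum_{h,l\in F}(\partial_hg_i\,\partial_lg_j)(\psi,0)\,[\psi_h,\psi_l]=\sum_{h\in F}(\partial_hg_i\,\partial_hg_j)(\psi,0)\,\psi_h .$$

The Jacobian is invertible, so $[\psi_h,\psi_h]=\psi_h$ for each $h\in F$.

**Step 3: the projection adds up frequencies.** We twice use the fact that a non-zero rational function cannot be homogeneous of degree $1/2$ in a set of its variables.

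Write $\psi_h=z_h+\sum_{k\notin F}a_k(z_F)w_k+O(|w|^2)$. The coefficient of $w_k$ in $[\psi_h,\psi_h]=\psi_h$ gives

$$2z_h\partial_ha_k=a_k(1-a_k).$$

Unless $a_k\equiv0$ or $a_k\equiv1$, the rational function $a_k/(1-a_k)$ would be homogeneous of degree $1/2$ in $z_h$. So each $a_k$ is 0 or 1.

Put $C_h=\{h\}\cup\{k:a_k=1\}$ and $\mathcal E=\sum_{k\in C_h}z_k\partial_k$. Write $\psi_h=\sum_{k\in C_h}z_k+\chi$, where $\chi=O(|w|^2)$. The equation for $\psi_h$ becomes

$$\chi=2\mathcal E\chi+[\chi,\chi].$$

Suppose $\chi\ne0$, and let $\chi_d$ be its part of lowest degree $d\ge2$ in $w$. The operator $\mathcal E$ preserves degree in $w$, while $[\chi,\chi]$ has order at least $2d-1>d$. Thus $2\mathcal E\chi_d=\chi_d$, which is impossible for the non-zero rational function $\chi_d$.

So $\psi_h=\sum_{k\in C_h}z_k$. Taking $f=s$ in (7) shows that the sets $C_h$ partition $H$. The first identity in (7) is now an identity between polynomials, so it holds everywhere. ∎

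Call $h$ and $k$ *twins* if $\partial_hb\equiv\partial_kb$. By (1), this holds exactly when $m_h=m_k$ and $R_{hl}=R_{kl}$ for all $l$. For twin classes $C,D$ we can therefore write $R_{CD}$ and $m_C$.

Apply Theorem 2 to the span of the $f_j$. Each block consists of twins, so $r$ is at least the number of twin classes. Conversely, each $f_j$ is a polynomial in the class sums, because brackets preserve that property. Hence $N_y$ lies in the span of the projections $y^C$ of $y$ onto the subspaces $\mathbb R^C$. We conclude that $r$ equals the number of twin classes.

At a regular point the vectors $e_C=y^C/|y^C|$ are thus an orthonormal basis of $N_y$, and

$$\hat b\Big(\sum_Cv_Ce_C\Big)=\frac12\sum_{C,D}R_{CD}v_C^2v_D^2+|v|^2\sum_Cm_Cv_C^2,\qquad (y\cdot e_C)^2=\sum_{h\in C}y_h^2. \tag{8}$$

### 3.3 Choice of basis

The statistics will give us the quartic in (8) only up to a rotation, and this is a real ambiguity. For instance, $z_1z_2$ and $(z_1-z_2)^2/4$ differ by a rotation through $\pi/4$ in square-root coordinates. It is resolved by the non-negativity of $R$.

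Call an orthonormal basis $(e_i)$ *admissible* for a quartic $\beta$ if, in its coordinates,

$$\beta(v)=\kappa(v)+|v|^2\,v^\top Mv,\qquad \kappa(v)=\frac12\sum_{i,j}R_{ij}v_i^2v_j^2,\qquad M=\operatorname{diag}(m_i),$$

with $R$ symmetric, non-negative and zero on the diagonal. The basis determines $m_i=\beta(e_i)$, and then $R$.

**Lemma 4.** *Suppose $(e_i)$ is admissible and the lists $(m_j,(R_{ij})_i)$ are distinct for distinct $j$. Then every admissible basis agrees with $(e_i)$ up to order and signs.*

*Proof.* Let a second admissible basis give the decomposition $\kappa',M'$. Then

$$\operatorname{tr}M=\sum_i\beta(e_i)=\sum_i\kappa'(e_i)+\operatorname{tr}M'\ge\operatorname{tr}M'.$$

By symmetry equality holds, so $\kappa'(e_i)=0$ and $e_i^\top M'e_i=m_i$. Since $\kappa'\ge0$, also $\nabla\kappa'(e_i)=0$. Computing $\nabla\beta(e_i)$ in both ways gives $4m_ie_i=2m_ie_i+2M'e_i$. Hence $M'=M$ and $\kappa'=\kappa$.

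In any admissible basis, the mixed second derivatives of $\kappa$ are $4R_{jk}v_jv_k$, and these vanish at every zero of $\kappa$. So the Hessian of $\kappa$ at $e_i$ is diagonal in both bases. In the first, its entries are $(2R_{ij})_j$. Each vector of the second basis is therefore a common eigenvector of $M$ and of all these Hessians. By hypothesis, the common eigenspaces are the lines $\mathbb Re_j$. ∎

### 3.4 The estimator

On $\{\tau<T\}$ we proceed as follows.

1. Compute every $f_j(Z(t))$ for $t\in\mathcal Z_0$, using (3)–(5).
2. Keep the times at which the matrix $([f_i,f_j](Z(t)))_{i,j}$ has the largest rank, say $\hat r$.
3. At each such time, apply Gram–Schmidt to find linear combinations $g_1,\dots,g_{\hat r}$ of the $f_j$ with $4[g_i,g_j](Z(t))=\delta_{ij}$. With $y=(\sqrt{Z_h(t)})_h$, form
$$\beta(v)=\hat b\Big(\sum_iv_i\nabla\hat g_i(y)\Big),\qquad v^*_i=2[s,g_i](Z(t)).$$
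By Lemma 3 these depend only on the numbers from Step 1.
4. Find an admissible basis $(u_i)$ for $\beta$. Report its coefficients $R$ and $m$, together with the frequencies $(v^*\cdot u_i)^2$.
5. Extend the report by continuity, modulo relabelling, to all $t\in\mathcal Z$.

The steps use only countable limits and semialgebraic operations, so they are measurable. None refers to $H$, $\mu$ or the initial state. If a step fails, the report is arbitrary.

**Theorem 3.** *Assume (A1) and (A2). Almost surely on $\{\tau<T\}$, for every $t<T$ with $Y(t)=0$, the estimator returns*

$$\big((R_{CD}),\ (m_C),\ (X_C(t))\big)$$

*without error, up to a simultaneous relabelling of the twin classes.*

*Proof.* Step 1 is correct by Theorem 1. Some $r\times r$ minor of $([f_i,f_j])$ is a non-zero polynomial. It is homogeneous, so it is not identically zero on $\Delta_H$. By Lemma 2, $\hat r=r$, and the times kept in Step 2 are dense in $\mathcal Z$. At each of them $y$ is regular.

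By (6), the map $v\mapsto\sum_iv_i\nabla\hat g_i(y)$ is an isometry from $\mathbb R^r$ onto $N_y$ that takes $v^*$ to $y$. By (8), the preimage of $(e_C)$ is admissible for $\beta$. It satisfies the hypothesis of Lemma 4, because types in different classes are not twins. Step 4 therefore finds this basis up to order and signs, and (8) gives the stated output. Step 5 is correct by continuity of $X$. ∎

## 4 Models of recombination

### 4.1 Two-locus model without mutation

In the example of the Introduction, three statistics suffice. On the face $\{x_{11}=0\}$, the frequencies $p=x_{1\cdot}$ and $q=x_{\cdot1}$ are sums over disjoint sets of haplotypes. Thus $[p,p]=p$, $[q,q]=q$ and $[p,q]=0$. Setting $b_1=b$, $b_2=[b,b_1]$ and $b_3=[b,b_2]$, we get

$$b_1=\rho pq,\qquad b_2=\rho^2pq(p+q),\qquad b_3=\rho^3pq\big((p+q)^2+2pq\big).$$

Theorem 1 does not require (A2), so all three are observable at time $\tau$. Define

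$$\hat\rho=\frac{b_1b_3-b_2^2}{2b_1^3},$$

with $\hat\rho=0$ if $b_1=0$. Then $\hat\rho=\rho$ almost surely on the event that $\tau<T$ and both alleles of the observed haplotype are still present at time $\tau$.

### 4.2 Multiple loci

Take $\ell\ge2$ loci, with alleles $1,\dots,K_a$ at locus $a$, where $K_a\ge2$. For each split of the loci into non-empty sets $A$ and $A^c$, recombination takes the two sets from different parents at rate $\rho_A=\rho_{A^c}\ge0$. This allows multiple crossovers, interference and gene conversion. Writing $x_{\boldsymbol i_A}$ for the marginal frequency of the alleles of haplotype $\boldsymbol i$ on $A$, the drift is

$$\mu_{\boldsymbol i}(x)=\sum_{\{A,A^c\}}\rho_A\big(x_{\boldsymbol i_A}x_{\boldsymbol i_{A^c}}-x_{\boldsymbol i}\big)+(xQ)_{\boldsymbol i}+x_{\boldsymbol i}\eta_{\boldsymbol i}(x). \tag{9}$$

The mutation generator $Q$ changes allele $k$ to $k'\ne k$ at locus $a$ at a rate $q^a_{kk'}>0$. Selection is given by any Lipschitz $\eta$ with $\sum_{\boldsymbol i}x_{\boldsymbol i}\eta_{\boldsymbol i}(x)=0$.

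The observed type is the haplotype $(1,\dots,1)$. For any other haplotype $h$, let $J(h)=\{a:h_a\ne1\}$. Then (A1) holds with

$$R_{hk}=\sum_{A:\ J(h)\subset A,\ J(k)\subset A^c}\rho_A,\qquad m_h=\begin{cases}q^a_{h_a1},&J(h)=\{a\},\\0,&|J(h)|\ge2.\end{cases} \tag{10}$$

Assumption (A2) holds because single mutations connect all the unobserved haplotypes without passing through the observed one.

**Corollary 1.** *Suppose each pair of loci is separated by some split of positive rate. Almost surely on $\{\tau<T\}$, the path of $Y$ determines $\ell$. Up to one permutation of the loci, it also determines every $\rho_A$ and the set of rates $\{q^a_{k1}:k\ne1\}$ at each locus.*

*Proof.* By Theorem 3 we know $(R_{CD})$ and $(m_C)$. The classes with $m_C>0$ consist of the haplotypes that differ from the observed one at a single locus. Two such haplotypes have $R_{hk}=0$ exactly when it is the same locus. This identifies the loci and their mutation rates.

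For a locus $a$, write $R_{ah}$ for the common value of $R_{kh}$ over haplotypes with $J(k)=\{a\}$. The set $\bar J(h)=\{a:R_{ah}=0\}$ is known for each twin class, and it contains $J(h)$. If $\rho_A>0$ and $J(h)\subset A$, then $R_{ah}>0$ for every $a\notin A$, so $\bar J(h)\subset A$. We may therefore replace $J$ by $\bar J$ in the first formula of (10).

It follows that $\rho_A=R_{hk}$ whenever $\bar J(h)=A$ and $\bar J(k)=A^c$. If $\rho_A>0$, such a pair exists: take $J(h)=A$ and $J(k)=A^c$. So if no such pair exists, then $\rho_A=0$. ∎

The permutation cannot be avoided, since relabelling the loci throughout the model does not change $Y$. Three cases deserve mention.

* **Two loci.** Here $\rho=\max_{C,D}R_{CD}$, which is valid also when $\rho=0$.
* **Single crossovers.** This is the multi-locus model of Griffiths and Jenkins (2023). With positive rates, we recover $(\rho_1,\dots,\rho_{\ell-1})$ up to reversal of the chromosome. For diallelic loci, the twin class of $h$ is given by the first and last elements of $J(h)$, so $\ell(\ell+1)/2$ hidden frequencies are recovered.
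* **Diallelic loci with $\rho_{\{a\}}>0$ for all $a$.** Now $\bar J=J$, so no two distinct haplotypes are twins. All $2^\ell-1$ hidden frequencies are recovered at each zero of $Y$, up to permutations of the loci that preserve the recovered rates.

It remains to check that the observed haplotype is lost.

**Proposition 2.** *In the model (9), $\inf_x\mathbb P_x(\tau<T)>0$ for every $T>0$. Consequently $\tau<\infty$ almost surely.*

*Proof.* Fix a haplotype $k$ with $|J(k)|\ge2$. The drift of $Y$ vanishes at the vertex $x_k=1$, so the drift of $u(Y)$ is below $1/4$ in a fixed neighbourhood of that vertex. Start from $x_k\ge1-\varepsilon$. With probability tending to 1 as $\varepsilon\downarrow0$, uniformly in the starting point, $X$ stays in the neighbourhood until time $\sqrt\varepsilon$ and $U^{1/4}$ hits zero by then. The latter holds because $4U^{1/4}$ is a squared Brownian motion with initial value $O(\varepsilon)$. By comparison, for small $\varepsilon$ we have $\tau<T/2$ with probability at least $1/2$.

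It now suffices to bound $\mathbb P_x(X_k(t)\ge1-\varepsilon)$ below, where $t=T/2$. For some $c$ we have both $\mu_{\boldsymbol i}\ge(xQ)_{\boldsymbol i}-cx_{\boldsymbol i}$ and $\mu_{\boldsymbol i}\ge-cx_{\boldsymbol i}$. Put $\phi_j(t)=\mathbb E_x[X_k(t)^j]$. The first inequality and the irreducibility of $Q$ give $\phi_1\ge c_1>0$ on $[t/2,t]$, uniformly in $x$. The second gives

$$\phi_j'\ge\tbinom j2\phi_{j-1}-\lambda_j\phi_j,\qquad \lambda_j=\tbinom j2+cj.$$

Let $\zeta_i$ be independent exponential variables with rates $\lambda_i$. Integrating and iterating yields

$$\phi_j(t)\ge c_1\,\mathbb P\Big(\sum_{i\ge2}\zeta_i\le t/2\Big)\prod_{i=2}^j\frac{i-1}{i-1+2c}\ge c_2\,j^{-2c},$$

where $c_2>0$ because $\sum_i1/\lambda_i<\infty$. Hence $\mathbb P_x(X_k(t)\ge1-\varepsilon)\ge c_2j^{-2c}-(1-\varepsilon)^j$, which is positive for large $j$. Both claims follow from the Markov property. ∎

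### 4.3 The effects of natural selection

The estimator of Griffiths and Jenkins (2023) is unchanged by selection that acts additively across loci, but in general its formula changes under epistasis. The present estimator is unchanged by every form of selection in (9). Selection cannot create an absent haplotype, so it does not enter $b$. It also has no effect on covariations, so it enters none of the brackets.

## 5 Discussion

We have shown that exact recovery of recombination rates survives the removal of all but one coordinate of the data. Proposition 1 and Theorem 3 locate the transition at the first loss of the observed haplotype, and Proposition 2 shows that under recurrent mutation this loss occurs for all parameter values. The way in which the rest of the population recreates the missing haplotype then reveals both the recombination rates and the composition of that population.

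These results concern identifiability in the diffusion limit. The nested limits in (3) and (4) are unsuitable for discrete or noisy data, and in a population of size $N$ the fine structure they use ends at frequency $1/N$. We have not obtained rates of convergence in those settings. Nor do we claim that twins can never be separated, only that the brackets do not separate them. Finally, the estimator uses a short interval after $\tau$, whereas the two-locus estimator of Griffiths and Jenkins is exact at the explosion time itself. How much the single trajectory reveals when it is stopped exactly at $\tau$ is left open.

## References

Antonelli, P. L. and Strobeck, C. (1977). The geometry of random drift I. Stochastic distance and diffusion. *Adv. Appl. Probab.* 9, 238–249.

Bertoin, J. (1999). Subordinators: examples and applications. In *Lecture Notes in Math.* 1717, 1–91. Springer.

Crisan, D., Kouritzin, M. and Xiong, J. (2009). Nonlinear filtering with signal dependent observation noise. *Electron. J. Probab.* 14, 1863–1883.

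Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence.* Wiley.

Griffiths, R. C. and Jenkins, P. A. (2023). An estimator for the recombination rate from a continuously observed diffusion of haplotype frequencies. *J. Math. Biol.* 86. arXiv:2212.07747.

Ikeda, N. and Watanabe, S. (1977). A comparison theorem for solutions of stochastic differential equations and its applications. *Osaka J. Math.* 14, 619–633.

Jenkins, P. A. (2024). The mutual arrangement of Wright–Fisher diffusion path measures and its impact on parameter estimation. arXiv:2410.15955.

Mendes, R. A. E. and Radeschi, M. (2020). Laplacian algebras, manifold submetries, and the inverse invariant theory problem. *Geom. Funct. Anal.* 30, 536–573.

Overbeck, L. (1998). Estimation for continuous branching processes. *Scand. J. Statist.* 25, 111–126.

Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*, 3rd edition. Springer.

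Sant, J., Jenkins, P. A., Koskela, J. and Spanò, D. (2022). Convergence of likelihood ratios and estimators for selection in nonneutral Wright–Fisher diffusions. *Scand. J. Statist.* 49. arXiv:2001.03527.

Watterson, G. A. (1979). Estimating and testing selection: the two-alleles, genic selection diffusion model. *Adv. Appl. Probab.* 11, 14–30.
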